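# Diffusion Transformers Attain the Joint Minimax Rate of In-context Generation in Prompt Length and Pretraining Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context generator learns from $N$ pretraining episodes and from $n$ demonstrations of a new task. Fu et al. (2026) showed that a diffusion Transformer (DiT) reaches the optimal total-variation error $\sqrt{\log n/n}$ over a Hölder class of latent tasks when $N$ is a large enough polynomial in $n$. We determine how much pretraining is necessary and sufficient in the same model. First, we find the minimax task-conditional risk for every $N$, up to a constant factor. A DiT trained by denoising over a finite set of weight vectors attains it whenever pretraining can improve the rate. In the scalar Lipschitz case, the episode requirement falls from $\widetilde O(n^6)$ to $\Theta(n/\log^2 n)$. Second, we prove a faster rate for the posterior-predictive error of the same DiT. This rate is minimax up to logarithms for all $N$ when the spatial smoothness is below an explicit threshold, and for an explicit range of $N$ otherwise.

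## 1 Introduction

A pretrained generator has two sources of information. Demonstrations describe the current task, and pretraining reveals which tasks tend to occur. Fu et al. (2026) formalized this setting with an unknown Hölder family of task densities and an unknown prior. They proved that a DiT learns the posterior-predictive distribution from polynomially many unlabeled episodes. Its total-variation (TV) error against the realized task then has the optimal order $\sqrt{\log n/n}$.

That optimality concerns the prompt length alone. Their lower bound does not involve $N$, and there is no lower bound for the posterior-predictive error. Their sufficient number of episodes is $\widetilde O(n^6)$ already for Lipschitz densities on an interval with one Lipschitz latent coordinate. The statistical cost of pretraining was therefore left open.

We determine this cost under the same assumptions, with the same network construction and sampler. There are three findings.

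- **The joint rate has no logarithmic gap.** Let $k$ be the ratio of latent dimension to latent smoothness, and let $s$ be the corresponding ratio for the observations. The minimax task-conditional risk has order
$$\sqrt{\frac{\log n}{n}}+\min\left\{n^{-1/(2+s)},\ (nN)^{-1/(2+k+s)}\right\}.$$
- **Denoising at every position attains it.** Summing the denoising loss over an episode makes all of its examples count. A DiT with frozen weights reaches the optimal prompt rate from $N\asymp n^{-1}(n/\log n)^{(2+k+s)/2}$ episodes, and no method can do so with fewer.
- **Posterior prediction accelerates after $N=n^{(k+s)/2}$.** If $s\ge 2k/(k+2)$, the minimax posterior-predictive error beyond this point is $(n^{1-k/2}N)^{-1/(2+s)}$ up to logarithms. The latent dimension disappears from the exponent of $N$. For smaller $s$, a different exponent provably appears.

Section 2 gives the model and the training procedure. Section 3 states the guarantees and explains their proofs, and Section 4 discusses their scope. Complete proofs are in the appendices.

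### 1.1 Related Work

*(A) Rates for in-context learning.* The closest work is Fu et al. (2026), from which we use three results, stated below as Facts 1–3. For in-context regression, Kim et al. (2024), Ching et al. (2026) and Seo and Kim (2026) obtain optimal rates in the prompt length given enough pretraining. Shi et al. (2026) treat regression over a low-dimensional task family. Their pretraining term is a power of $n^2/N$ up to logarithms, so it worsens with longer prompts. Our task-conditional rate is a nonparametric term plus a clustering term, as in graphon estimation (Gao et al., 2015). Here the guarantee must also extend to an unseen task.

*(B) Denoising and likelihood.* The relation between integrated denoising losses and log likelihoods is known (Song et al., 2021; Chewi et al., 2025). We apply it along an episode. We then analyze the resulting estimator with exponential-moment arguments in the manner of Barron and Cover (1991) and Zhang (2006).

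*(C) Empirical Bayes and convex hulls.* For Gaussian means, Jiang and Zhang (2009) bound the error of a learned Bayes rule by a Hellinger distance. Chen and Wu (2026) sharpen this through polynomial truncation and Bernstein inequalities. Lemmas D.1 and D.2 are analogues for nonparametric exchangeable sequences, and they use the same truncation principle. Our entropy bound combines Maurey's sampling argument (Pisier, 1981) with stratification (Makovoz, 1996) and local polynomial expansion (Siegel and Xu, 2024).

## 2 In-Context Generation Setup and Diffusion Transformer

### 2.1 Data-generating process

An example is a point $U\in[0,1]^d$. For *sample-only* prompts it is an output $Z$, and for *input–output* prompts it is a pair $(X,Z)$. Put $m=n+1$. An episode consists of a latent task $\Theta\sim\Pi$ and examples $U_1,\dots,U_m$ drawn independently from a density $g_\Theta$. The prompt $H_n$ is $U_{1:n}$ in the first model and $(U_{1:n},X_m)$ in the second. The target is $Z_m$. Pretraining observes $N$ independent episodes $U^e=U^e_{1:m}$, without their tasks $\Theta_e$.

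Fix $\beta>0$, $L>1$ and $\underline p\in(0,1)$. Let $\mathcal F$ be the convex set of densities $f\ge\underline p$ on $[0,1]^d$ with Hölder norm $\|f\|_{C^\beta}\le L$. For integer $\beta$, this is the $C^{\beta-1,1}$ norm.

### 2.2 Two generation risks

A model $\mathcal M=((g_\theta),\Pi)$ ranges over the class in Assumption 3.1 below. For a learned generator $\widehat P$, define
$$\mathcal R^{\rm task}(\widehat P)=\sup_{\mathcal M}\mathbb E\,\mathrm{TV}\big(\widehat P(\cdot\mid H_n),P(\cdot\mid H_n,\Theta)\big),$$
$$\mathcal R^{\rm pred}(\widehat P)=\sup_{\mathcal M}\mathbb E\,\mathrm{TV}\big(\widehat P(\cdot\mid H_n),P(\cdot\mid H_n)\big).$$
The conditional laws are those of the target. The expectations cover pretraining and a fresh test episode. The minimax risks $\mathcal R^{\rm task}_{n,N}$ and $\mathcal R^{\rm pred}_{n,N}$ are the infima over all learning rules, including randomized ones.

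### 2.3 Architecture: a DiT indexed by a dictionary

A *dictionary* $q=(w_j,f_j)_{j\le J}$ consists of probability weights $w_j$ and atoms $f_j\in\mathcal F$, with repetitions allowed. It defines an episode law and predictive densities
$$q(u_{1:m})=\sum_jw_j\prod_{l\le m}f_j(u_l),\qquad q(\cdot\mid u_{1:i})=\sum_j\omega_j(u_{1:i})f_j\in\mathcal F,$$
where $\omega_j\propto w_j\prod_{l\le i}f_j(u_l)$. We write $q(\cdot\mid h)$ for the induced law of the target given a prompt $h$.

Set $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. For a density $f$, let $f_t$ be the density of $\alpha_tY+\sigma_t\xi$, where $Y\sim f$ and $\xi$ is an independent standard Gaussian. The DiT of Fu et al. has ReLU encoders, four masked softmax-attention blocks and a ReLU readout.

**Fact 1** (Fu et al., 2026, Appendices E.2.4 and E.4). *Fix $w,\kappa\in(0,1)$, $0<t_0<T$ and $R>\sqrt d$. There is a DiT architecture of size polynomial in $(n,J,w^{-1},\kappa^{-1},t_0^{-1},T,R)$ with the following property. Each dictionary with $J$ atoms and weights at least $w$ has a parameter vector whose output $\mathsf S_q$ is bounded by $\bar R=(R+\sqrt d)/\sigma_{t_0}$ and satisfies*
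$$\big\|\mathsf S_q(z,t,h)-\sigma_t\nabla\log[q(\cdot\mid h)]_t(z)\big\|\le\kappa$$
*for every prompt $h$, every $\|z\|\le R$ and every $t\in[t_0,T]$.*

They apply this construction to atoms on a latent grid, but it uses only that each atom belongs to $\mathcal F$. The context enters through a sum of per-example log-likelihood features. Setting the features of unused tokens to zero therefore gives the same guarantee, with the same weights, for every shorter context.

For input–output prompts, we attach two networks to each $q$. The one used in pretraining denoises a whole pair $(X,Z)$. The one used for generation denoises $Z$ given the query. They share the context encoder and the prior logits.

### 2.4 DiT training and reverse diffusion sampling

A *codebook* $\mathcal Q$ is a finite set of dictionaries with a common number of atoms, fixed before any data are seen. Through Fact 1 it is a finite set of DiT weight vectors. Put $A=\int_{t_0}^T\sigma_t^{-2}dt$. We use the variance-balanced denoising loss at every position, with $B$ noise draws per position:
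$$\widehat{\mathcal L}(q)=\frac{A}{NmB}\sum_{e=1}^N\sum_{i=1}^m\sum_{b=1}^B\big\|\mathsf S_q(\alpha_\tau U^e_i+\sigma_\tau\xi,\ \tau,\ U^e_{1:i-1})+\xi\big\|^2.\tag{1}$$
Each summand has its own independent standard Gaussian $\xi$ and time $\tau$, where $\tau$ has density $(A\sigma_t^2)^{-1}$ on $[t_0,T]$. Training returns any $\hat q\in\mathcal Q$ whose loss is within $\varepsilon_{\rm opt}$ of the minimum.

The generator $\widehat P$ runs the randomized exponential-Euler sampler of Fu et al. with score $\mathsf S_{\hat q}/\sigma_t$ for at most $M$ steps. We need only the following property of that sampler.

**Fact 2** (Fu et al., 2026, Corollary G.6, for a single task). *Let $f$ be a density on the output cube with bounded $C^\beta$ norm. Let $\hat s$ be a finite-valued Borel score with $\mathcal E=\int_{t_0}^T\|\hat s(\cdot,t)-\nabla\log f_t\|^2_{L^2(f_t)}dt<\infty$. If $t_0\le1$, $T\ge2$ and $M\ge2A$, the TV distance between the sampler's output law and $f$ is*
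$$O\big(e^{-T}+\sqrt{\mathcal E}+t_0^{(\beta\wedge1)/2}+A/\sqrt M\big).$$

## 3 Theoretical Guarantees

We work with the nondegenerate task class of Fu et al.

**Assumption 3.1** (Smooth latent tasks). *The prior $\Pi$ is any Borel probability measure on $[0,1]^{d_\theta}$. Every $g_\theta$ belongs to $\mathcal F$, and $\|g_\theta-g_{\theta'}\|_\infty\le L_\theta\|\theta-\theta'\|^{\beta_\theta}$ for fixed $L_\theta>0$ and $\beta_\theta\in(0,1]$.*

All results hold for both prompt models. Constants, including those in $\lesssim$, depend only on the class parameters, and $C$ may change between occurrences. We assume that $n$ exceeds such a constant. Write
$$k=\frac{d_\theta}{\beta_\theta}\ge1,\qquad s=\frac d\beta,\qquad \gamma=\max\Big\{s,\frac{2(k+s)}{k+4}\Big\},\qquad \ell=\log(enN).$$
Then $\gamma=s$ exactly when $s\ge2k/(k+2)$. With $N_1=n^{k/(2+s)}$ and $N_2=n^{(k+s)/2}$, define
$$\varepsilon_{n,N}=\begin{cases}n^{-1/(2+s)},&N\le N_1,\\ (nN)^{-1/(2+k+s)},&N_1\le N\le N_2,\\ n^{-1/2}(N_2/N)^{1/(2+\gamma)},&N\ge N_2.\end{cases}$$
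This function is continuous and nonincreasing in $N$.

### 3.1 What a DiT learns from $N$ episodes

**Theorem 3.1** (Generation error). *Let $N\ge N_1$. There are a codebook and tuning parameters, depending only on $(n,N)$ and the class parameters, for which the network size and $B$ are polynomial in $nN$ and the following holds. If $\varepsilon_{\rm opt}\le\varepsilon_{n,N}^2$ and $M\ge\ell^2\varepsilon_{n,N}^{-2}$, then*
$$\mathcal R^{\rm pred}(\widehat P)\le\ell^C\varepsilon_{n,N},\qquad\mathcal R^{\rm task}(\widehat P)\lesssim\varepsilon_{n,N}+\sqrt{\frac{\log n}n}.$$
*If instead the loss (1) is averaged over the last position $i=m$ only, and $N\ge nN_2$, a suitable codebook gives $\mathcal R^{\rm pred}(\widehat P)\le\ell^C\varepsilon_{n,N/n}$.*

For a predictive accuracy $\varepsilon\le n^{-1/(2+s)}$, the theorem requires at most $\widetilde O(n^{-1}\varepsilon^{-2-k-s})$ episodes, and fewer once $\varepsilon<n^{-1/2}$. Theorem 3.1 of Fu et al. requires $\varepsilon^{-2}$ times a parameter count of order at least $(\sqrt n/\varepsilon)^k\varepsilon^{-s}$. Up to logarithms, the saving is thus at least $n^{1+k/2}$ for every choice of dimensions and smoothness.

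**Why every example counts.** Summed over an episode, the denoising losses approximate the negative log likelihood of a finite mixture. A dictionary that misses a training task by $\eta$ loses about $n\eta^2$ in log likelihood. The fitted dictionary therefore approximates the training tasks at a rate governed by $nN$. We pass to a new task by matching it with a nearby training task. This avoids a uniform law of large numbers over episodes, which would lose the factor $n$.

**Why the rate accelerates.** A prompt cannot resolve tasks closer than $n^{-1/2}$. Below that scale, the episode law depends on these tasks through averages, which need fewer bits than the tasks themselves. Episode laws can be described to Hellinger accuracy $\delta$ with about $N_2\delta^{-\gamma}$ bits, whereas describing the family takes $N_2\delta^{-k-s}$. We then show that Hellinger error $\delta$ for a whole episode gives error about $\delta/\sqrt n$ at its last position. The chain rule would give this only on average over positions.

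### 3.2 Lower bounds for every learning rule

The known dependence on the prompt length is as follows.

**Fact 3** (Fu et al., 2026, Theorem H.1). *Every model satisfies $\mathbb E\,\mathrm{TV}(P(\cdot\mid H_n),P(\cdot\mid H_n,\Theta))\lesssim\sqrt{\log n/n}$. Moreover, $\mathcal R^{\rm task}_{n,N}\gtrsim\sqrt{\log n/n}$ for every $N$.*

Set $N_3=\infty$ if $s\ge2k/(k+2)$, and $N_3=N_2\,n^{s(2k+s+4)/(2(k-s))}$ otherwise.

**Theorem 3.2** (Pretraining lower bounds). *For every $N\ge1$,*
$$\mathcal R^{\rm task}_{n,N}\gtrsim\varepsilon_{n,N}+\sqrt{\log n/n}.$$
*For every $N\le N_3$, we also have $\mathcal R^{\rm pred}_{n,N}\ge\ell^{-C}\varepsilon_{n,N}$.*

**Two obstructions beyond $N_2$.** The latent space holds about $n^{k/2}$ groups of tasks that a prompt can tell apart. Learning the mean density of each group forces the exponent $s$. Learning the covariance of the tasks within each group forces the exponent $2(k+s)/(k+4)$. These are the two terms in $\gamma$.

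### 3.3 The minimax rates and the optimal pretraining budget

**Corollary 3.3.** *For every $N\ge1$,*
$$\mathcal R^{\rm task}_{n,N}\asymp\sqrt{\frac{\log n}n}+\min\left\{n^{-1/(2+s)},(nN)^{-1/(2+k+s)}\right\}.$$
*For $N\le N_3$, we have $\ell^{-C}\varepsilon_{n,N}\le\mathcal R^{\rm pred}_{n,N}\le\ell^C\varepsilon_{n,N}$. When $N\ge N_1$, one pretrained DiT attains both upper bounds. In particular, task-conditional error $O(\sqrt{\log n/n})$ is achievable if and only if*
$$N\gtrsim n^{-1}(n/\log n)^{(2+k+s)/2}.$$

In the scalar Lipschitz case $k=s=1$, this threshold is $n/\log^2n$. With the last position alone, $\widetilde O(n^2)$ episodes suffice. The bound in Appendix G.9 of Fu et al. is $\widetilde O(n^6)$. In this case $N_3=\infty$, and the minimax predictive error for $N\ge n$ is $n^{-1/6}N^{-1/3}$ up to logarithms.

## 4 Conclusion and Discussion

We have determined the joint minimax rate of task-conditional generation. The posterior-predictive rate is determined up to logarithms, except when $s<2k/(k+2)$ and $N>N_3$. Our upper bound still holds there, but we do not claim that it is sharp.

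**Pretraining has three regimes.** Below $N_1$ it does not improve the worst-case rate. Between $N_1$ and $N_2$, its effect depends on the total number $nN$ of examples. Above $N_2$, the task-conditional rate has saturated, while the predictive distribution continues to improve.

**The gain is statistical.** Our training differs from that of Fu et al. It uses a finite set of weights and repeated noise draws, and for input–output prompts it also denoises the inputs. The optimal rates use all positions. Our guarantees are in expectation over pretraining. We do not claim a smaller network, and, like them, we do not give an efficient optimization algorithm.

## Appendix A. Conventions and Reductions

Let $P$ denote the law of an episode, and $P(\cdot\mid U_{1:i})$ the predictive density of the next whole example. Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For $f,g\in\mathcal F$,
$$\|f-g\|_2^2/(4L)\le\mathsf H^2(f,g)\le\chi^2(f\|g)\le\|f-g\|_2^2/\underline p.\tag{2}$$
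For small $\eta$, fix an $\eta$-net $\mathcal F_\eta\subset\mathcal F$ in supremum norm with $\log|\mathcal F_\eta|\lesssim\eta^{-s}$ (Kolmogorov and Tikhomirov, 1959).

Two laws $\mathsf P,\mathsf Q$ of a pair $(V,Y)$ satisfy
$$\begin{aligned}\mathbb E_{\mathsf P}\mathrm{TV}(\mathsf P(\cdot\mid V),\mathsf Q(\cdot\mid V))&\le2\,\mathrm{TV}(\mathsf P,\mathsf Q),\\ \mathbb E_{\mathsf P}\mathsf H^2(\mathsf P(\cdot\mid V),\mathsf Q(\cdot\mid V))&\le4\,\mathsf H^2(\mathsf P,\mathsf Q).\end{aligned}\tag{3}$$
Both follow from the triangle inequality through the law with the $V$-marginal of $\mathsf P$ and the conditional of $\mathsf Q$.

Apply the first inequality with $V$ equal to the query. In either prompt model, the two errors of the ideal generator $\hat q(\cdot\mid H_n)$ are then at most
$$\mathbb E\|\hat q(\cdot\mid U_{1:n})-g_\Theta\|_2\quad\text{and}\quad\mathbb E\|\hat q(\cdot\mid U_{1:n})-P(\cdot\mid U_{1:n})\|_2,\tag{4}$$
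respectively. The upper-bound proofs control these two quantities.

## Appendix B. Denoising as Maximum Likelihood

Define the likelihood gap
$$\Delta=\max_{q\in\mathcal Q}\sum_e\log q(U^e)-\sum_e\log\hat q(U^e).$$

**Lemma B.1.** *Suppose $\log|\mathcal Q|$ and all inverse weights are at most $(nN)^C$. One can choose $t_0^{-1},\kappa^{-1},B$ polynomial in $nN$ and $T,R^2\asymp\ell$ so that*
$$\mathbb E\Delta\le1+Nm\,\varepsilon_{\rm opt}.$$
*For $M\ge2A$ and every prompt $h$, the same choice gives*
$$\mathrm{TV}(\widehat P(\cdot\mid h),\hat q(\cdot\mid h))\lesssim(nN)^{-1}+\ell/\sqrt M.$$

*Proof.* For $f\in\mathcal F$ and $u\in[0,1]^d$, let $Z_t=\alpha_tu+\sigma_t\xi$ have law $G_t$, and put
$$\mathcal L(f,u)=\int_{t_0}^T\mathbb E_\xi\|\nabla\log f_t(Z_t)+\xi/\sigma_t\|^2dt.$$
The score of $G_t$ at $Z_t$ is $-\xi/\sigma_t$. Both $G_t$ and $f_t$ solve the Ornstein–Uhlenbeck forward equation, so relative-entropy dissipation gives
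$$\mathcal L(f,u)=\mathrm{KL}(G_{t_0}\|f_{t_0})-\mathrm{KL}(G_T\|f_T).$$
The integration by parts is valid because both laws are Gaussian convolutions of compactly supported measures. Subtract the same identity for the uniform density $1$:
$$\mathcal L(f,u)-\mathcal L(1,u)=\mathbb E\log a_T(Z_T)-\mathbb E\log a_{t_0}(Z_{t_0}),\qquad a_t(z)=\int f\,d\nu_{z,t}.$$
Here $\nu_{z,t}$ is the law of a uniform $Y$ given $\alpha_tY+\sigma_t\xi=z$.

The log density of $\nu_{z,T}$ has oscillation $O(e^{-T}(1+\|z\|))$. Since $\int f=1$, the same bound holds for $|\log a_T(z)|$. At the other endpoint,
$$\sup_{f\in\mathcal F}|\log a_{t_0}(z)-\log f(u)|\lesssim\int\|y-u\|^{\beta\wedge1}d\nu_{z,t_0}(y).$$
If $u$ is uniform and $z=Z_{t_0}$, then $u$ and $y$ each differ from $z/\alpha_{t_0}$ by a centered Gaussian of variance $O(t_0)$. The right side thus has mean $O(t_0^{(\beta\wedge1)/2})$. This remains true for $u=U_i^e$, whose marginal density is at most $L$.

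Take $f=q(\cdot\mid U^e_{1:i-1})$ and $u=U^e_i$, and sum over $e$ and $i$. The terms $-\log f(u)$ add up to $-\sum_e\log q(U^e)$. The remainder has expected maximum over $q$ of order $Nm(e^{-T}+t_0^{(\beta\wedge1)/2})$.

Two approximations remain. First, the exact scaled score has norm at most $(\|z\|+\sqrt d)/\sigma_{t_0}$. By Fact 1 and Gaussian tails, the network error at $Z_t$ has $L^2(\xi)$ norm at most $\kappa'=\kappa+C\bar Re^{-cR^2}$, uniformly in $q,h,u,t$. Using the network therefore changes the sum by $O(NmA\bar R\kappa')$.

Second, given the episodes, the $q$-dependent part $\|\mathsf S_q\|^2+2\langle\mathsf S_q,\xi\rangle$ of a summand in (1) is sub-Gaussian with parameter $O(\bar R^2)$. Its Monte Carlo error in $Nm\widehat{\mathcal L}$ has expected maximum $O(A\bar R^2\sqrt{Nm\log(2|\mathcal Q|)/B})$.

Choose $t_0,T$, and then $R,\kappa,B$, so that these three errors total at most $1/2$. Then $Nm\widehat{\mathcal L}(q)$ equals $-\sum_e\log q(U^e)$, plus a term independent of $q$, plus an error whose maximum absolute value has mean at most $1/2$. This proves the first claim.

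The sampler's integrated score error relative to $\hat q(\cdot\mid h)$ is at most $A\kappa'^2$, and $A\lesssim\ell$. This density has Hölder norm at most $L/\underline p$ in either prompt model. Fact 2 gives the second claim. ∎

## Appendix C. The Task-Conditional Upper Bound

Let $\mathsf d_q(\theta)=\min_j\|f_j-g_\theta\|_2$, and let $\mathbb E_\theta$ denote expectation given $\Theta=\theta$.

**Lemma C.1** (Posterior concentration). *Let $q,q^*$ have weights at least $w$. Put $c_1=1/(16L)$ and $C_1=1/(4\underline p)$. Then*
$$\mathbb E_\theta\big(q(U_{1:m})/q^*(U_{1:m})\big)^{1/4}\le w^{-2}e^{-c_1m\mathsf d_q(\theta)^2+C_1m\mathsf d_{q^*}(\theta)^2},\tag{5}$$
$$\mathbb E_\theta\sum_j\omega_j(U_{1:i})\mathbf 1\{\|f_j-g_\theta\|_2>x\}\le w^{-2}e^{-c_1ix^2+C_1i\mathsf d_q(\theta)^2},\tag{6}$$
$$\mathbb E_\theta\|q(\cdot\mid U_{1:n})-g_\theta\|_2\lesssim\mathsf d_q(\theta)+\sqrt{\log(e/w)/n}.\tag{7}$$

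*Proof.* For any three positive densities, Cauchy–Schwarz and Jensen give
$$\mathbb E_g(f/f')^{1/4}\le\big(\mathbb E_g\sqrt{f/g}\big)^{1/2}\big(\mathbb E_g[g/f']\big)^{1/4}\le e^{-\mathsf H^2(g,f)/4+\chi^2(g\|f')/4}.\tag{8}$$
For (5), use $q^{1/4}\le\sum_j(f_j^{\otimes m})^{1/4}$ and $q^*\ge wf_*^{\otimes m}$, where $f_*$ is the atom of $q^*$ closest to $g_\theta$. Apply (8) and (2) to each coordinate, and note that $J\le1/w$.

For (6), let $f_*$ be the closest atom of $q$, and argue in the same way from $\omega_j\le\omega_j^{1/4}\le(f_j^{\otimes i}/(wf_*^{\otimes i}))^{1/4}$. Integrating the tail bound (6) and using convexity gives (7). ∎

**Lemma C.2** (Selection). *Fix $q^*\in\mathcal Q$. Suppose that functions $\phi_q$ satisfy $\mathbb E[(q/q^*)^{1/4}e^{\phi_q(\Theta)}]\le1$ for one episode and every $q\in\mathcal Q$. Then*
$$\mathbb E\sum_e\phi_{\hat q}(\Theta_e)\le\log|\mathcal Q|+\mathbb E\Delta/4.$$

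*Proof.* Put $S_q=\sum_e\{\frac14\log(q/q^*)(U^e)+\phi_q(\Theta_e)\}$. Independence gives $\mathbb Ee^{S_q}\le1$, so $\mathbb E\max_qS_q\le\log|\mathcal Q|$ by Jensen. Finally, $\sum_e\log(\hat q/q^*)(U^e)\ge-\Delta$. ∎

**Lemma C.3** (Transfer to a new task). *Let $\Gamma\ge0$ be a function of $\theta$, possibly depending on the training run, such that $|\Gamma(\theta)-\Gamma(\theta')|\le\|g_\theta-g_{\theta'}\|_2$. For every $x>0$,*
$$\mathbb E\int(\Gamma-x)_+\,d\Pi\lesssim\Big(\mathbb E\frac1N\sum_e\Gamma(\Theta_e)^2\Big)^{1/2}+\frac{x^{1-k}}N.$$

*Proof.* Take a $1/d_\theta$-Hölder space-filling curve $\iota:[0,1]\to[0,1]^{d_\theta}$. Pull $\Pi$ back through the smallest-preimage map, and let $F$ be the quantile function of the resulting law. We may write $\Theta_e=\iota(F(V_e))$ for independent uniforms $V_0,\dots,V_N$, where $\Theta_0$ is a fresh task.

Match $V_0$ with the next training point above it, or with the largest training point if there is none above. Call the matched index $I$. The gaps between the $N+1$ ordered values $F(V_e)$ sum to at most one. The rank of $V_0$ is uniform and independent of the order statistics, and each gap is used for at most two ranks. Hence $\mathbb E|F(V_0)-F(V_I)|\le2/(N+1)$. It follows that $Y=\|g_{\Theta_0}-g_{\Theta_I}\|_2$ satisfies $\mathbb EY^k\lesssim1/N$.

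Let $\pi_e$ be the probability that $I=e$ given the training run and $V_{1:N}$. Each $\pi_e$ is a uniform spacing, except for one that is the sum of two. Thus $\mathbb E\sum_e\pi_e^2\le4/N$, and Cauchy–Schwarz gives
$$\mathbb E\,\Gamma(\Theta_I)\le2\Big(\mathbb E\frac1N\sum_e\Gamma(\Theta_e)^2\Big)^{1/2}.$$
Since $k\ge1$, we have $(\Gamma(\Theta_0)-x)_+\le\Gamma(\Theta_I)+x^{1-k}Y^k$. Take expectations. ∎

**Proposition C.4** (Coarse codebook). *For $N\ge N_1$ and $\varepsilon_{\rm opt}\le\varepsilon_{n,N}^2$, there is a codebook for which the first quantity in (4) is $O(\varepsilon_{n,N}+\sqrt{\log n/n})$.*

*Proof.* Put $\eta=\max\{\varepsilon_{n,N},n^{-1/2}\}$. Then $\eta\ge(nN)^{-1/(2+k+s)}$, and $N\ge N_1$ implies $\eta^{-k}\le N$.

Partition the latent cube into $J\asymp\eta^{-k}$ cubes on which $g_\theta$ varies by at most $\eta$. Let $\mathcal Q$ consist of all dictionaries with $J$ equally weighted atoms from $\mathcal F_\eta$. Then $\log|\mathcal Q|\lesssim\eta^{-k-s}\le nN\eta^2$ and $\log J\lesssim\log n$. Every model has a $q^*\in\mathcal Q$ with $\sup_\theta\mathsf d_{q^*}\le2\eta$.

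By (5), Lemma C.2 applies to $\phi_q=c_1m\mathsf d_q^2-4C_1m\eta^2-2\log J$. Together with Lemma B.1, it gives
$$\mathbb E\frac1N\sum_e\mathsf d_{\hat q}(\Theta_e)^2\lesssim\eta^2+\frac{\log n}n.$$
Lemma C.3 with $x=\eta$ yields $\mathbb E\int\mathsf d_{\hat q}\,d\Pi\lesssim\eta+\sqrt{\log n/n}$. Now apply (7). ∎

## Appendix D. From Episode Laws to Predictive Distributions

Set $r=10\ell/\underline p$. For $g_0\in\mathcal F$ and $j\ge1$, define the convex set
$$\mathcal B_j(g_0)=\{g\in\mathcal F:\ \|g-g_0\|_\infty\le1/r,\ \ \|g-g_0\|_2\le1/(r\sqrt j)\}.$$

**Lemma D.1** (Local mixtures). *Let $\mathsf P,\mathsf Q$ be mixtures of $g^{\otimes j}$ over $g\in\mathcal B_j(g_0)$. Let $F,G$ be their densities relative to $\mu=g_0^{\otimes j}$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Then:*

*(a) $\mathbb E_\mu F^{\pm r}\lesssim1$. In particular, $\mu(F\notin[1/e,e])\lesssim e^{-r}$.*

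*(b) $\chi^2(\mathsf P\|\mathsf Q)\lesssim\|F-G\|_\mu^2+e^{-2\ell}$ and $\|F-G\|_\mu^2\lesssim\mathsf H^2(\mathsf P,\mathsf Q)+e^{-2\ell}$.*

*(c) If $V$ denotes the first $j-1$ coordinates, then*
$$\mathbb E_{\mathsf P}\|\mathsf P(\cdot\mid V)-\mathsf Q(\cdot\mid V)\|_2^2\lesssim\frac rj\,\mathsf H^2(\mathsf P,\mathsf Q)+e^{-\ell}.$$

*Proof.* (a) For $g\in\mathcal B_j(g_0)$, the function $g/g_0-1$ has $g_0$-mean zero and is bounded by $1/(r\underline p)\le1/10$. Taylor's formula gives
$$\mathbb E_{g_0}(g/g_0)^{\pm r}\le1+Cr^2\|g-g_0\|_2^2\le1+C/j.$$
Multiply over the coordinates, and use the convexity of $x^{\pm r}$ to pass to mixtures.

(b) Where $F,G\in[1/e,e]$, the integrands $(F-G)^2/G$, $(F-G)^2$ and $(\sqrt F-\sqrt G)^2$ are comparable. By (a), they have bounded second moments. The complement therefore contributes $O(e^{-r/2})$ by Cauchy–Schwarz.

(c) Put $f=F-G$. A bar will denote integration of the last coordinate against $g_0$. Expanding the products gives an orthogonal decomposition $f=\sum_{S\subset[j]}f_S$, where $f_S$ is a difference of two averages of $\prod_{l\in S}(g/g_0-1)(u_l)$. The degree-$t$ part satisfies
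$$\|f^{(t)}\|_\mu^2\le4\binom jt(\underline pr^2j)^{-t}\le4e^{-t}.$$
The function $f-\bar f$ is the sum of the terms with $j\in S$. By symmetry,
$$\|f-\bar f\|_\mu^2=\sum_t\frac tj\|f^{(t)}\|_\mu^2\le\frac rj\|f\|_\mu^2+Ce^{-r}.\tag{9}$$
Direct algebra gives
$$\mathsf P(u\mid V)-\mathsf Q(u\mid V)=\frac{g_0(u)}{\bar F}\big\{(f-\bar f)-\bar f\,(G/\bar G-1)\big\}.$$
Since $\mathsf Q(\cdot\mid V)\in\mathcal B_j(g_0)$, we have $\int(G/\bar G-1)^2g_0\,du\le1/j$. The expected loss on $\{\bar F\ge1/e\}$ is thus at most a constant times $\|f-\bar f\|_\mu^2+\|f\|_\mu^2/j$. The loss is bounded, and $\mathsf P(\bar F<1/e)\le\mu(\bar F<1/e)\lesssim e^{-r}$ by (a) and Jensen. Combine these bounds with (9) and (b). ∎

To make this local result global, we condition on an initial part of the prompt.

**Lemma D.2** (Error at the last position). *Fix constants $C_0,C_2\ge1$ and put $\varrho=C_2\sqrt{\ell/n}$. Let $q$ be a fixed dictionary with weights at least $e^{-C_0\ell}$, and put $E_q=\|P(\cdot\mid U_{1:n})-q(\cdot\mid U_{1:n})\|_2$. Then*
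$$\mathbb E\big[E_q^2\,\mathbf 1\{\mathsf d_q(\Theta)\le3\varrho\}\big]\le\ell^C\big\{\mathsf H^2(P,q)/n+e^{-\ell}\big\},\tag{10}$$
$$\mathbb E\big[E_q\,\mathbf 1\{\mathsf d_q(\Theta)>3\varrho\}\big]\lesssim\int(\mathsf d_q-2\varrho)_+\,d\Pi+e^{-\ell}.\tag{11}$$

*Proof.* **Both posteriors concentrate.** Fix $i\in[n/2,n]$, and let $\bar\varrho$ be a large constant multiple of $\varrho$. By (6), a draw $f$ from the $q$-posterior given $U_{1:i}$ satisfies
$$\Pr\big(\|f-g_\Theta\|_2>\bar\varrho,\ \mathsf d_q(\Theta)\le3\varrho\big)\le e^{-3\ell}.$$
Apply (6) also to the uniform dictionary on an $n^{-1/2}$-net of the true family, which needs $O(n^{k/2})$ atoms. This gives a randomized estimator within $\bar\varrho$ of $g_\Theta$ with probability at least $1-e^{-3\ell}$. An independent draw $\Theta'$ from the true posterior has the same joint law with that estimator as $\Theta$ does. Hence $\Pr(\|g_{\Theta'}-g_\Theta\|_2>2\bar\varrho)\le2e^{-3\ell}$.

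By Markov's inequality, the following hold outside an event of probability $O(e^{-\ell})$:

- The true posterior gives mass at least $1-e^{-2\ell}$ to the $L^2$ ball of radius $2\bar\varrho$ around $g_\Theta$. Consequently $\|P(\cdot\mid U_{1:i})-g_\Theta\|_2\le3\bar\varrho$.
- If $\mathsf d_q(\Theta)\le3\varrho$, the $q$-posterior also gives that ball mass at least $1-e^{-2\ell}$.

**Distant tasks.** Take $i=n$ and use (7). The left side of (11) is at most a constant times $\int(\mathsf d_q+\varrho)\mathbf 1\{\mathsf d_q>3\varrho\}d\Pi+e^{-\ell}$. On this set $\mathsf d_q+\varrho\le4(\mathsf d_q-2\varrho)$, which proves (11).

**Nearby tasks.** If $n\le\ell^{C'}$ for a fixed $C'$, then (10) follows from (2) and (3). We may therefore assume $n>\ell^{C'}$ with $C'$ large. Put $j=\lfloor(5r\bar\varrho)^{-2}\rfloor\asymp n/\ell^3$, so that $1\le j\le n/2$.

With $\beta'=\beta\wedge1$, Hölder continuity gives $\|g-g'\|_\infty\lesssim\|g-g'\|_2^{2\beta'/(2\beta'+d)}$ on $\mathcal F$. Thus $\mathcal B_j(g_0)$ contains every $g\in\mathcal F$ with $\|g-g_0\|_2\le5\bar\varrho$.

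Let $W=U_{1:m-j}$ and $g_0=P(\cdot\mid W)$. Let $\mathcal G$ be the $W$-measurable event that both posteriors give $\mathcal B_j(g_0)$ mass at least $1-e^{-2\ell}$. The first step shows that $\Pr(\mathcal G^c,\ \mathsf d_q(\Theta)\le3\varrho)\lesssim e^{-\ell}$.

Fix $W$ in $\mathcal G$. Let $P_W,Q_W$ be the conditional laws of the last $j$ examples under $P$ and $q$. Let $\mathsf P,\mathsf Q$ be the mixtures obtained by conditioning the two posteriors on $\mathcal B_j(g_0)$. Each law changes by at most $e^{-2\ell}$ in TV.

All predictive densities are bounded by $L$. Replacing expectation under $P_W$ by expectation under $\mathsf P$ therefore costs $O(e^{-2\ell})$. By (3), the squared $L^2$ change in the first predictive density has $\mathsf P$-mean $O(e^{-2\ell})$, and that in the second has $\mathsf Q$-mean $O(e^{-2\ell})$. Lemma D.1 gives $\chi^2(\mathsf P\|\mathsf Q)\lesssim1$, so the latter has $\mathsf P$-mean $O(e^{-\ell})$ by Cauchy–Schwarz.

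Lemma D.1(c) now gives, on $\mathcal G$,
$$\mathbb E[E_q^2\mid W]\lesssim\frac rj\,\mathsf H^2(P_W,Q_W)+e^{-\ell}.$$
Average over $W$ and use (3) to obtain (10). ∎

## Appendix E. Entropy and the Posterior-Predictive Upper Bound

### E.1 Entropy of local mixtures

Put $\rho=1/(2r\sqrt m)$. Partition the latent cube into $K\lesssim\rho^{-k}$ congruent cells satisfying $L_\theta\,\mathrm{diam}^{\beta_\theta}\le\rho$.

Fix a cell $c$ and $g_0\in\mathcal F_\rho$. Let $\mathcal P(c,g_0)$ consist of all mixtures $\int g_\theta^{\otimes m}\pi(d\theta)$, where $\pi$ is a probability measure on $c$ and $(g_\theta)$ is an admissible family with $\|g_\theta-g_0\|_\infty\le2\rho$ on $c$. These are mixtures over $\mathcal B_m(g_0)$. We identify them with their densities relative to $\mu=g_0^{\otimes m}$.

**Lemma E.1.** *For $N^{-1/2}\le\delta\le1$, the set $\mathcal P(c,g_0)$ has a $C\ell\delta$-net in $\|\cdot\|_\mu$ of log-cardinality $O(\ell^2\rho^{-s}\delta^{-\gamma})$. The net can be chosen among members with $\lceil\delta^{-2}\rceil$ equally weighted atoms.*

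*Proof.* We use Maurey's observation: the mean of a Hilbert-valued variable of norm at most $x$ lies within $x/\sqrt J$ of an average of $J$ of its values. It follows by computing the variance of an empirical mean.

**A smooth representation.** Put $h=h_\theta=(g_\theta-g_0)/\rho$ and
$$\Phi(h)=\prod_{l\le m}\big(1+\rho h(u_l)/g_0(u_l)\big).$$
The mixture is $\mathbb E_\pi\Phi(h)$, with $\int h=0$ and $\|h\|_2\le2$. On mean-zero functions, the degree-$t$ part of $\Phi$ comes from a symmetric $t$-linear map into $L^2(\mu)$. By orthogonality, its squared norm is at most $\binom mt(\rho^2/\underline p)^t\le1/t!$. Hence $\Phi,\Phi',\Phi''$ are bounded by an absolute constant on the mean-zero ball of radius $5$.

**Scales.** Set
$$b_i=2^{-i}\delta^{2/(k+4)},\qquad y_i=(\delta/b_i)^{2/(k+2)},\qquad 0\le i\le I,$$
where $b_I\in(\delta/2,\delta]$. Then $I\lesssim\ell$, $y_0=b_0$, and $b_i\le y_i\le2$.

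Since $\|h\|_{C^\beta}\le2L/\rho$, there are fixed nested spaces $V_i$ of piecewise polynomials, with $\dim V_i\lesssim(\rho b_i)^{-s}$, that approximate $h$ within $b_i$. Let $h^i$ be the orthogonal projection of $h$ onto $V_i$. It has mean zero because $V_i$ contains the constants.

At level $i$, split $c$ into $J_i\asymp y_i^{-k}$ subcubes on which $h_\theta$ varies by at most $y_i$. Let $x^i$ be the value of $h^i$ at the center of the subcube containing $\theta$, and set $h^{-1}=x^0$. Then $\|h^i-x^i\|_2\le y_i$ and $\|h^i-h^{i-1}\|_2\le3b_i$. The remainder
$$\mathsf R_i=\Phi(h^i)-\Phi(h^{i-1})-\Phi'(x^i)(h^i-h^{i-1})$$
therefore satisfies $\|\mathsf R_i\|_\mu\lesssim y_ib_i$.

**A short description.** For a subcube $a$ at level $i$, let $\pi_{ia}$ be its mass, $x_{ia}$ the value of $x^i$, and $v_{ia}$ the conditional mean of $h^i-h^{i-1}$. Telescoping gives
$$\mathbb E_\pi\Phi(h)=\sum_a\pi_{0a}\Phi(x_{0a})+\sum_{i=0}^I\Big\{\sum_a\pi_{ia}\Phi'(x_{ia})v_{ia}+\mathbb E_\pi\mathsf R_i\Big\}+O(\delta).$$
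Replace $\mathbb E_\pi\mathsf R_i$ by an average of $J_i$ values of $\mathsf R_i$. This costs $O(y_i^{1+k/2}b_i)=O(\delta)$. Each such value is a Lipschitz function of three vectors in $V_i$.

Level $i$ is now described by a probability vector of length $J_i$ and $O(J_i)$ bounded mean-zero vectors in $V_i$. Round the former to accuracy $\delta$ in total variation, and the latter to accuracy $\delta$ in $L^2$. This costs $O(\delta)$ per level, and the logarithm of the number of descriptions is
$$\lesssim\ell\,\rho^{-s}\sum_{i=0}^Iy_i^{-k}b_i^{-s}.$$
The summands form a geometric sequence. The first equals $\delta^{-2(k+s)/(k+4)}$ and the last has order $\delta^{-s}$. Each is therefore $O(\delta^{-\gamma})$.

This gives a cover of the required size and radius. By Maurey's observation, the members with $\lceil\delta^{-2}\rceil$ equally weighted atoms are $O(\delta)$-dense. Select one of them from each covering ball that contains one. ∎

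### E.2 The fine codebook

**Lemma E.2.** *For $N^{-1/2}\le\delta\le1$, there is a codebook with weights at least $e^{-C_0\ell}$ and $\log|\mathcal Q|\le\ell^CN_2\delta^{-\gamma}$. Every model has a member $q^*$ with*
$$\chi^2(P\|q^*)\lesssim\ell^2\delta^2,\qquad\sup_\theta\mathsf d_{q^*}(\theta)\le m^{-1/2}.$$

*Proof.* For each cell $c$, choose a center in $\mathcal F_\rho$, a member $Q_c$ of the corresponding net, and an integer $1\le\nu_c\le1+K\delta^{-2}$. The dictionary is $\sum_cw_cQ_c$ with $w_c\propto\nu_c$. The weight bound is immediate. The size bound follows from Lemma E.1 and $K\rho^{-s}\le\ell^CN_2$.

Given a model, write $P=\sum_c\Pi(c)P_c$, using any mixing law on a null cell. Each $P_c$ belongs to some $\mathcal P(c,g_0)$. Choose $Q_c$ within $C\ell\delta$ of it. Lemma D.1(b) gives $\chi^2(P_c\|Q_c)\lesssim\ell^2\delta^2$.

Take $\nu_c=1+\lfloor\Pi(c)K\delta^{-2}\rfloor$, so that $w_c\ge\Pi(c)/(1+\delta^2)$. Cauchy–Schwarz gives
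$$1+\chi^2(P\|q^*)\le\sum_c\frac{\Pi(c)^2}{w_c}\big(1+\chi^2(P_c\|Q_c)\big)\le(1+\delta^2)(1+C\ell^2\delta^2).$$
Every task in $c$ is within $4\rho\le m^{-1/2}$ of the atoms of $Q_c$. ∎

**Proposition E.3.** *Let $N\ge N_2$ and $\varepsilon_{\rm opt}\le\varepsilon_{n,N}^2$. For the fine codebook with $\delta=(N_2/N)^{1/(2+\gamma)}$, the second quantity in (4) is at most $\ell^{C_3}\varepsilon_{n,N}$.*

*Proof.* Here $\varepsilon_{n,N}=\delta/\sqrt n$ and $(\log|\mathcal Q|+\mathbb E\Delta)/N\le\ell^C\delta^2$. Take $C_2$ large in $\varrho=C_2\sqrt{\ell/n}$. Apply (8) to the episode laws, and apply (5) on the event $\{\mathsf d_q(\Theta)>\varrho\}$. This gives
$$\mathbb E\Big[(q/q^*)^{1/4}e^{(c_1/2)m\mathsf d_q^2\mathbf 1\{\mathsf d_q>\varrho\}}\Big]\le e^{-\mathsf H^2(P,q)/4+\chi^2(P\|q^*)/4}+e^{-\ell}.$$
Since $\mathsf H^2\le2$, Lemma C.2 applies with
$$\phi_q=\tfrac{c_1}2m\,\mathsf d_q^2\mathbf 1\{\mathsf d_q>\varrho\}+\tfrac14\mathsf H^2(P,q)-\tfrac14\chi^2(P\|q^*)-2e^{-\ell}.$$
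We conclude that
$$\mathbb E\,\mathsf H^2(P,\hat q)\le\ell^C\delta^2,\qquad\mathbb E\frac1N\sum_e(\mathsf d_{\hat q}(\Theta_e)-\varrho)_+^2\le\ell^C\delta^2/n.$$
Use Lemma C.3 with $\Gamma=(\mathsf d_{\hat q}-\varrho)_+$ and $x=\varrho$. Because $\varrho^{1-k}/N\le n^{-1/2}N_2/N\le\delta/\sqrt n$, it gives
$$\mathbb E\int(\mathsf d_{\hat q}-2\varrho)_+\,d\Pi\le\ell^C\delta/\sqrt n.$$
Apply Lemma D.2 conditionally on training, and use Jensen's inequality and $e^{-\ell}\le\delta^2/n$. ∎

### E.3 Proof of Theorem 3.1

Both codebooks satisfy the hypotheses of Lemma B.1. The networks therefore have polynomial size, and the sampling error is $O(\varepsilon_{n,N})$. By Fact 3, the two risks of any generator differ by $O(\sqrt{\log n/n})$.

If $N\ge N_2$ and $\ell^{C_3}\varepsilon_{n,N}\le\sqrt{\log n/n}$, use the fine codebook. Proposition E.3 then gives both bounds. Otherwise $\sqrt{\log n/n}\le\ell^C\varepsilon_{n,N}$, and Proposition C.4 gives both bounds with the coarse codebook.

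For training at the last position, use the fine codebook with $\delta=(nN_2/N)^{1/(2+\gamma)}$. Put $\tilde q(u_{1:m})=P(u_{1:n})\,q(u_m\mid u_{1:n})$. The proof of Lemma B.1, restricted to $i=m$, bounds the expected likelihood gap for these laws by $1+N\varepsilon_{\rm opt}$. Inequality (8) and the proof of Lemma C.2 then give
$$\mathbb E\,\mathsf H^2(P,\tilde{\hat q})\lesssim\chi^2(P\|\tilde q^*)+\frac{1+\log|\mathcal Q|}N+\varepsilon_{\rm opt}.$$
By (2), the left side is at least a constant times $\mathbb EE_{\hat q}^2$. By (2) and (10), $\chi^2(P\|\tilde q^*)\lesssim\mathbb EE_{q^*}^2\le\ell^C\delta^2/n$. The other two terms obey the same bound, and $\delta/\sqrt n=\varepsilon_{n,N/n}$. ∎

## Appendix F. Lower Bounds

### F.1 Building blocks

Fix three disjoint congruent cubes $\Omega_1,\Omega_2,\Omega_3\subset(0,1)^d$. Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that integrates to zero along the last coordinate.

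For $D$ a power of $2^d$, split $\Omega_a$ into $D$ congruent cubes, and place a copy $\psi_i^{(a)}$ of $\psi$ in each by rescaling its argument. Then $\|\psi_i^{(a)}\|_1\asymp\|\psi_i^{(a)}\|_2^2\asymp1/D$, and every signed sum of these bumps has Hölder norm $O(D^{1/s})$. For small $\eta$, choose $D(\eta)\asymp\eta^{-s}$ so that $\eta$ times such a sum has Hölder norm at most $\frac13\min\{L-1,1-\underline p\}$.

Our tasks have the form $1+\mathsf t_c+\mathsf v_{cj}$, with $c\le K$ and $j\le J$. The *tag* $\mathsf t_c$ is a perturbation of this norm on $\Omega_1$, and $\mathsf v_{cj}$ consists of such perturbations on $\Omega_2$ and $\Omega_3$. These tasks lie in an admissible family whenever
$$K^{1/k}\max_c\|\mathsf t_c\|_\infty+(KJ)^{1/k}\max_{c,j}\|\mathsf v_{cj}\|_\infty\le c_2\tag{12}$$
for a small constant $c_2$.

To see this, take $K$ disjointly supported Lipschitz cutoffs $\chi_c$ on the latent cube, at scale $K^{-1/d_\theta}$, each equal to one on a subcube of comparable size. Inside each such subcube, take $J$ disjointly supported cutoffs $\chi_{cj}$ at scale $(KJ)^{-1/d_\theta}$. The family
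$$g_\theta=1+\sum_c\chi_c(\theta)\mathsf t_c+\sum_{c,j}\chi_{cj}(\theta)\mathsf v_{cj}$$
lies in $\mathcal F$, and its latent Hölder constant is at most a constant times the left side of (12). The prior is always uniform on the listed tasks.

For input–output prompts, all these densities have uniform input marginal. The conditional TV distance averaged over the query then equals the TV distance between the corresponding joint laws. It is enough to treat sample-only prompts.

We use Assouad's argument in the following form (Tsybakov, 2009). Suppose that signs are independent and uniform, and that flipping any one changes the data law by at most $1/2$ in KL divergence. Then every estimator gets each sign wrong with probability at least $1/4$.

### F.2 Task-conditional risk

Consider the $K$ tasks $1+\mathsf t_c+\eta\sum_{i\le D}\zeta_{ci}\psi_i^{(2)}$, with $D=D(\eta)$ and uniform signs $\zeta$. Reveal every task label to the learner, and condition on the test label $c$.

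Flipping $\zeta_{ci}$ changes the law of the training data and prompt by $O((n+mN/K)\eta^2/D)$ in KL divergence. The TV distance between two versions of task $c$ has order $\eta/D$ times their Hamming distance. Decode the signs by the version closest to the generator's output law. Assouad's argument shows that the task-conditional error, averaged over $\zeta$, is $\gtrsim\eta$ whenever
$$(n+nN/K)\,\eta^{2+s}\le c_3.\tag{13}$$

For $N\le N_2$, take $\mathsf t_c=0$, let $\eta$ be a small multiple of $\varepsilon_{n,N}$, and put $K=\lfloor(c_2/\eta)^k\rfloor$. Both (12) and (13) hold, so $\mathcal R^{\rm task}_{n,N}\gtrsim\varepsilon_{n,N}$. For $N>N_2$, we have $\varepsilon_{n,N}\le n^{-1/2}$. Together with Fact 3, this proves the first claim of Theorem 3.2.

### F.3 Predictive risk: learning the group means

We choose tags that can be read from the prompt. If $n\ge\ell^C$ with $C$ large, put $\lambda=\ell^2/\sqrt n$ and $K=\lfloor(c_2/(2\lambda))^k\rfloor$. Let the $\mathsf t_c$ be $\lambda$ times distinct signed sums of order $\ell$ many bumps on $\Omega_1$. Their Hölder norms are $O(\lambda\ell^{1/s})$, which is small.

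The prompt average of each of these bumps has mean of order $\pm\lambda/\ell$. By Hoeffding's inequality, the signs of the averages identify $c$ except with probability $O(\ell e^{-c'\ell^2})\le e^{-3\ell}$. If $n<\ell^C$, take $K=1$ and $\mathsf t_1=0$ instead.

In both cases $\ell^{-C}n^{k/2}\le K\le n^{k/2}$. A posterior draw of the tag differs from the true tag with probability at most $2e^{-3\ell}$, so
$$\mathbb E\,\mathrm{TV}\big(P(\cdot\mid U_{1:n}),P(\cdot\mid U_{1:n},c)\big)\le2e^{-3\ell}.\tag{14}$$

For $N\ge N_2$, use the tasks of Section F.2 with these tags and
$$\eta=\ell^{-C_4}n^{-1/2}(N_2/N)^{1/(2+s)}.$$
For large $C_4$, both (12) and (13) hold. The tag determines the task, and $e^{-3\ell}$ is negligible compared with $\eta$. Thus (14) gives
$$\mathcal R^{\rm pred}_{n,N}\ge\ell^{-C}n^{-1/2}(N_2/N)^{1/(2+s)}.\tag{15}$$
This is the required bound when $N\ge N_2$ and $\gamma=s$.

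Now let $N\le N_2$. If $\varepsilon_{n,N}$ exceeds a large multiple of $\sqrt{\log n/n}$, Section F.2 and Fact 3 give $\mathcal R^{\rm pred}_{n,N}\gtrsim\varepsilon_{n,N}$. Otherwise, use monotonicity in $N$ and (15) at $\lceil N_2\rceil$ to get $\mathcal R^{\rm pred}_{n,N}\ge\ell^{-C}\varepsilon_{n,N}$.

### F.4 Predictive risk: learning the group covariances

It remains to treat $s<2k/(k+2)$ and $N_2\le N\le N_3$. Keep the tags of Section F.3. With $C_5$ large, set
$$b=(N_2/N)^{1/(2k+s+4)},\quad J=\lfloor b^{-k}\rfloor,\quad a=\ell^{-C_5}b,\quad\eta=a/\sqrt n,\quad D=D(\eta).$$
The condition $N\le N_3$ says that $b^{-(k-s)}\le n^{s/2}$. It implies $J\le D$ and $J\le n^{sk/(2(k-s))}\le n$.

Let $\mathsf w_1,\dots,\mathsf w_J$ be signed sums of the $D$ bumps on $\Omega_3$, with signs given by distinct rows of a Hadamard matrix. They are orthogonal, with norms of constant order. The tasks with tag $c$ are
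$$g_0\pm\eta v_j,\qquad g_0=1+\mathsf t_c,\qquad v_j=\mathsf w_j+\sum_{i\le D}\zeta_{ji}\psi_i^{(2)},\qquad j\le J.$$
Each tag has its own independent uniform sign array $\zeta$. Condition (12) holds with $2J$ in place of $J$. These tasks lie in $\mathcal B_m(g_0)$, and $g_0=1$ on the support of each $v_j$. Reveal the tags only, and condition on the test tag $c$.

**The signs are hard to learn.** Relative to $g_0^{\otimes m}$, an episode with tag $c$ has density
$$\frac1J\sum_j\ \sum_{|S|\text{ even}}\ \prod_{l\in S}\eta v_j(u_l).$$
Flipping one sign changes it in squared norm by at most
$$\frac C{J^2D}\sum_{t\ge2}\binom mt\eta^{2t}t^2\lesssim\frac{a^4}{J^2D}.$$
By Lemma D.1(b), the law of the training data changes in KL divergence by
$$O\Big(\frac NK\Big(\frac{a^4}{J^2D}+e^{-2\ell}\Big)\Big).$$
This is at most $1/2$, because $Nn^{-(k+s)/2}b^{2k+s+4}=1$ and $C_5$ is large.

**Linearizing the predictive density.** Let $\mu=g_0^{\otimes n}$. Given the tag, let $F_\zeta$ be the $\mu$-density of the prompt and $P_\zeta$ the predictive density. Write $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ for norms under $\mu\otimes du$, with the first extended to signed kernels by total variation. Expanding the likelihoods gives
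$$F_\zeta\,(P_\zeta-g_0)=\sum_{t\text{ odd}}Y_\zeta^{(t)},\qquad Y_\zeta^{(t)}=\frac{\eta^{t+1}}J\sum_jv_j(u)\sum_{|S|=t}\prod_{l\in S}v_j(U_l).$$
We have $|\langle v_j,v_{j'}\rangle|\le1$, and $\mathbb E_\zeta\langle v_j,v_{j'}\rangle^2\lesssim1/D\le1/J$ for $j\ne j'$. Therefore
$$\mathbb E_\zeta\|Y_\zeta^{(t)}\|_{(2)}^2=\frac{\eta^{2t+2}}{J^2}\binom nt\sum_{j,j'}\mathbb E_\zeta\langle v_j,v_{j'}\rangle^{t+1}\lesssim\frac{\eta^2a^{2t}}J.$$
Also $\|F_\zeta-1\|_\mu\lesssim a^2$. Lemma D.1(a) then gives
$$\|1/F_\zeta-1\|_\mu^2\le\|F_\zeta-1\|_\mu\,\|(F_\zeta-1)/F_\zeta^2\|_\mu\lesssim a^2.$$
With $\upsilon=\eta a/\sqrt J$, Cauchy–Schwarz yields
$$\mathbb E_\zeta\|P_\zeta-g_0-Y_\zeta^{(1)}\|_{(1)}\lesssim a\upsilon.\tag{16}$$

**The linear terms are separated.** Suppose that $\zeta$ and $\zeta'$ differ in $\Delta_i$ entries of column $i$. For $u$ in the support of $\psi_i^{(2)}$,
$$Y_\zeta^{(1)}-Y_{\zeta'}^{(1)}=\frac{\eta^2}J\psi_i^{(2)}(u)\sum_{l\le n}\varphi(U_l),\qquad\varphi=\sum_j(\zeta_{ji}v_j-\zeta'_{ji}v'_j).$$
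The part of $\varphi$ on $\Omega_2$ has mean zero. Conditioning on the observations that fall in $\Omega_3$ shows that $\mathbb E_\mu|\sum_l\varphi(U_l)|\ge\mathbb E_\mu|S|$, where
$$S=\sum_{l\le n}\sum_j(\zeta_{ji}-\zeta'_{ji})\,\mathsf w_j(U_l).$$
The $n$ summands are independent and centered. Each is bounded by $2\Delta_i$ and has variance of order $\Delta_i$. Since $\Delta_i\le J\le n$, we get $\mathbb ES^2\asymp n\Delta_i$ and $\mathbb ES^4\lesssim(n\Delta_i)^2$. Hölder's inequality gives $\mathbb E|S|\gtrsim\sqrt{n\Delta_i}\ge\Delta_i\sqrt{n/J}$. Summing over $i$,
$$\|Y_\zeta^{(1)}-Y_{\zeta'}^{(1)}\|_{(1)}\gtrsim\frac\upsilon{JD}\sum_i\Delta_i.$$

**Conclusion.** From a learned kernel $\widehat P$, decode the signs by minimizing $\|\widehat P-g_0-Y_{\zeta'}^{(1)}\|_{(1)}$ over $\zeta'$. This decoder does not use the test prompt. Assouad's argument and the separation bound give $\mathbb E\|\widehat P-g_0-Y_\zeta^{(1)}\|_{(1)}\gtrsim\upsilon$. Since $a$ is small, (16) implies $\mathbb E\|\widehat P-P_\zeta\|_{(1)}\gtrsim\upsilon$.

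By Lemma D.1(a), changing from $\mu$ to the true prompt law loses a factor $e$ and an additive $O(e^{-r})$. Removing the conditioning on the tag costs $2e^{-3\ell}$ by (14). Both additive terms are negligible, because
$$\upsilon\ge\ell^{-2C_5}n^{-1/2}b^{(k+4)/2}=\ell^{-2C_5}\varepsilon_{n,N}.$$
This completes the proof of Theorem 3.2. ∎

### F.5 Proof of Corollary 3.3

Theorem 3.2 gives the lower bounds, and Theorem 3.1 gives the upper bounds for $N\ge N_1$. For $N<N_1$, ignore pretraining and use the uniform dictionary on $\mathcal F_\eta$ with $\eta=n^{-1/(2+s)}$. By (7), its task-conditional risk is $O(\eta+\sqrt{\eta^{-s}/n})=O(\eta)$. By Fact 3, so is its predictive risk.

For $N\le N_2$, the minimum in the corollary equals $\varepsilon_{n,N}$. For $N>N_2$, both are at most $n^{-1/2}$. Finally, $n^{-1/(2+s)}$ is of larger order than $\sqrt{\log n/n}$, so the threshold for $N$ follows by solving $(nN)^{-1/(2+k+s)}\lesssim\sqrt{\log n/n}$. ∎
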